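# The Least Covert Queueing Channel Capacity of Work-Conserving Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users who share a scheduler can signal to one another through their waiting times. We ask how small the capacity of this covert queueing channel (CQC) can be made by a scheduler that never idles while a packet waits. Time is slotted, packets have unit size, and the scheduler may use randomness and unlimited memory. Any one of $K$ users may be the receiver while the others collude as the sender. A rate counts as leaked if it can be decoded with non-vanishing probability. We prove a coding theorem that gives the least capacity as the limit of finite max-min programs, with an explicit error bound. For two users it lies between $0.1923$ and $0.2076$ bits per slot, compared with $0.6942$ for round robin. If users may also withdraw waiting packets, it equals $\frac12\log\frac43\approx0.2075$ for two users and $-\frac13\log\big(1-\frac{2}{3\sqrt3}\big)\approx0.2337$ for every $K\ge3$. An explicit adaptive lottery approaches these two values. Finally, for fixed $K$ and without withdrawals, allowing $\Delta$ packets of extra backlog lowers the least capacity to $\Theta(1/\Delta)$.

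**Index Terms**—Covert queueing channel, work-conserving scheduler, minimax capacity.

## I. Introduction

When several users compete for a processor or a link, the service each receives carries information about the others. A side channel exploits this against an unaware victim. In a covert queueing channel the users cooperate, and choose their traffic so as to pass a message.

The capacity of a CQC depends on the scheduling policy. Time-division multiple access closes the channel, but it wastes slots. Among work-conserving policies, first-come-first-served allows $0.8114$ bits per slot under a stability constraint [2]. Ghassami, Yekkehkhany and Kiyavash [1] showed that round robin allows $\log\frac{1+\sqrt5}{2}\approx0.6942$ bits per slot, a value that also appears in Millen's work [3]. If conflicts are settled by a fair lottery [16], a receiver who stays backlogged sees the departures of a geometric server, which carry $\log\frac54\approx0.3219$ bits per slot [8]. Each of these results treats one policy. A designer needs to know how much leakage work conservation itself forces, and which policy leaks no more than that.

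Optimization over policies has been studied for side channels, where the victim's traffic has a given law [4]–[6]. The closest result is the lower bound of Gong and Kiyavash [5] for deterministic work-conserving schedulers with a Bernoulli victim. For a single flow with a known receiver, worst-case servers and jammers are studied in [7], [9], [10]. Kawamoto and Given-Wilson [11] minimize min-entropy leakage over the interleavings of given finite channels.

A shared scheduler faces a different difficulty. It could silence the channel toward any one user by giving that user priority, but it does not know who the receiver is. We show that this uncertainty accounts for all the unavoidable leakage: the least capacity is the best rate attainable with traffic that does not reveal the receiver. Our contributions are as follows.

- We characterize the least capacity over all work-conserving schedulers, for every number of users, in the noiseless model of [1] (Section III).
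- We find it in closed form when packets may be withdrawn, and give an explicit scheduler. The scheduler's guarantee also holds in the model of [1]. With two users, it serves each waiting user with probability at least $1/3$ in every slot (Section IV).
- In the model of [1], we show that the two-user guarantee is within $8\%$ of optimal, and that deterministic schedulers leak at least $0.347$ bits per slot (Section V). We do not obtain a closed form for the optimum in this model.
- For fixed $K$, we determine the order of the trade-off between capacity and extra backlog (Section VI).

Several tools come from elsewhere. The role of non-revealing play is that found by Aumann and Maschler in repeated games with incomplete information [12]. The scheduler uses Blackwell approachability [13] with exponential weights [14]. Slow adaptation as a way to limit leakage appears in [6], [15]. Decoding as though the server were memoryless is an idea of Sundaresan and Verdú [9].

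## II. System Model

There are $K\ge2$ users, each with its own queue. A user may submit one packet at the start of a slot. Let $S_t$ be the set of users whose queues are then nonempty. These users are *present* in slot $t$.

The scheduler serves one packet of a user $z_t\in S_t$, or idles, in which case $z_t=0$. It may follow any causal randomized rule $\pi$. It is *work-conserving* if it idles only when $S_t$ is empty. User $i$ observes only its acknowledgments $Y_t=\mathbf 1\{z_t=i\}$. A user who is present and not served is *blocked*.

We consider two models.

- In the **persistent model**, which is the noiseless model of [1], a packet stays until it is served.
- In the **cancellation model**, users may also withdraw waiting packets between slots.

Our upper bounds on capacity place no rate constraint on the traffic. The attacks behind our lower bounds keep all queues bounded.

We write $\log$ for $\log_2$, $D(\cdot\|\cdot)$ for relative entropy, and $d(\cdot\|\cdot)$ and $h(\cdot)$ for binary relative entropy and binary entropy.

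## III. Coding Theorem

**Definition 1.** In an $(n,M)$-code for receiver $i$, the other users act as one sender. They know a uniform message from $\{1,\dots,M\}$ and pool their acknowledgments. The receiver chooses its traffic from its own past acknowledgments and guesses the message after $n$ slots.

The users may share randomness that is hidden from the scheduler. It can always be fixed at its best value, so it does not increase the best success probability.

**Definition 2.** $C_i(\pi)$ is the supremum of the rates $R$ such that, for infinitely many $n$, there are codes for receiver $i$ with $M\ge2^{nR}$ and success probability bounded away from zero. Put $C(\pi)=\max_iC_i(\pi)$. The infimum of $C(\pi)$ over work-conserving schedulers is denoted by $C_K^*$ in the persistent model and by $\bar C_K$ in the cancellation model.

Requiring vanishing error would make the problem trivial. A scheduler could choose a top-priority user at random once and for all. It would then have capacity zero, although it may leak a full bit per slot.

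For the usual schedulers the distinction does not affect our results. Call $\pi$ *resettable* if, for some $p$, it restarts whenever all queues are empty at a multiple of $p$ slots. The work-conserving policies of Section I and Algorithm 1 below are resettable. **Theorems 1–3 also hold for the vanishing-error capacity of [1] when the infimum is taken over resettable schedulers** (Appendix A).

An *attack* on $n$ slots is a pair of random variables $(\sigma,\tau)$, where $\sigma$ fixes the receiver's rule and $(\sigma,\tau)$ fixes the sender's rule.

**Lemma 1.** Fix a scheduler and a receiver $i$.

(a) If for infinitely many $n$ some attack has $I(\tau;Y^n|\sigma)\ge nr$, then $C_i(\pi)\ge r$.

(b) If $q\ge0$ satisfies $\mathbb E[q(\sigma,\tau,y)\mid\sigma]\le1$ for every fixed $y$, then $I(\tau;Y^n|\sigma)\ge\mathbb E\log q(\sigma,\tau,Y^n)$.

The proof is in Appendix A.

We now define a finite game on a *block* of $b$ slots. A *path* is a work-conserving sequence $o=(S_1,z_1,\dots,S_b,z_b)$ with $S_{t+1}\supseteq S_t\setminus\{z_t\}$. Let $\mathcal O$ be the set of paths. A *block policy* chooses each $z_t$ at random given the earlier part of the path. We identify it with the function $W(o)$ equal to the product of these conditional probabilities. Such functions form a compact convex set.

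A *pure attack* $a=(\sigma,\tau)$ for receiver $i$ consists of two deterministic rules, both of which keep blocked users present:

- $\sigma$ decides whether $i\in S_t$ from the earlier acknowledgments of $i$;
- $\tau$ decides $S_t\setminus\{i\}$ from the earlier part of the path.

A sender who knows $\sigma$ can reconstruct the path, because the receiver is served exactly when it is present and no other user is served. Thus, starting from empty queues, every pure attack can be played with at most one packet in each queue.

Let $\chi_a(o)$ be $1$ if the sets $S_t$ in $o$ follow $a$, and $0$ otherwise. The path then has law $\chi_a(o)W(o)$. Write $W_a$ for the resulting law of $Y^b$. For a distribution $P$ on pure attacks for receiver $i$, put
$$\chi_P=\mathbb E_{a\sim P}\,\chi_a,\qquad I_i(P,W)=I(\tau;Y^b|\sigma).$$

**Definition 3.** Let $w$ be a probability vector on the users, and let $P_i$ be a distribution on pure attacks for receiver $i$. The tuple $(w,P_1,\dots,P_K)$ is *non-revealing* if $\chi_{P_i}$ is the same for all $i$ with $w_i>0$. Define
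$$v_b=\max_{\text{non-revealing }(w,P)}\ \min_W\ \sum_i w_iI_i(P_i,W).$$

**Theorem 1.** For all $K\ge2$ and $b\ge1$,
$$\frac{v_b}{b+K-1}\le C_K^*\le\frac{v_b}{b},\qquad\text{and}\qquad\bar C_K=v_1 .$$

Since $v_b\le b$, it follows that $C_K^*=\lim_b v_b/b$, with error at most $(K-1)/b$. In particular, $C_K^*$ can be computed to any accuracy. Theorem 1 is proved in Appendix C. The scheduler behind it is built from the following object.

**Definition 4.** An *$r$-certificate* assigns to every probability vector $w$ a block policy $W^w$, laws $Q_i^w(\cdot|\sigma)$ on $\{0,1\}^b$, and *charges* $\ell_i^w:\mathcal O\to\mathbb R$, such that:

- **(C1)** $\sum_iw_i\ell_i^w(o)\le r$ for every path $o$.
- **(C2)** $D\big(W_a^w\,\|\,Q_i^w(\cdot|\sigma)\big)\le\sum_o\chi_a(o)W^w(o)\ell_i^w(o)$ for every pure attack $a=(\sigma,\tau)$ for receiver $i$.
- **(C3)** For a constant $B$ independent of $w$, we have $|\ell_i^w|\le B$, and $Q_i^w(y|\sigma)\ge2^{-B}$ whenever $W_a^w(y)>0$.

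The charge $\ell_i$ is an estimate, available to the scheduler, of what user $i$ may have learned. Algorithm 1 gives more weight to users who have been charged more.

> **Algorithm 1.** Input: an $r$-certificate and an integer $m\ge B$.
>
> 1. Group the blocks into frames of $m$ blocks. Initially, and after every $m^2$ frames, set $L_1=\dots=L_K=0$.
> 2. At the start of each frame, set $w_i$ proportional to $\exp(L_i/m^2)$.
> 3. Schedule every block of the frame by $W^w$. If its path is $o$, add $\ell_i^w(o)$ to $L_i$ for each $i$.

**Lemma 2.** In the persistent model, Algorithm 1 satisfies
$$b\,C(\pi)\le r+\frac{\ln K+B^2+|\mathcal O|\log(m+1)}{m}.$$
For $b=1$ the same bound holds in the cancellation model.

The proof is in Appendix B.

## IV. An Explicit Scheduler

Define
$$R_2=\tfrac12\log\tfrac43=0.2075\ldots,\qquad R_K=-\tfrac13\log\Big(1-\tfrac2{3\sqrt3}\Big)=0.2337\ldots\quad(K\ge3).$$
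The next lemma supplies a certificate for blocks of one slot.

**Lemma 3.** Let $w$ be a strictly positive probability vector on $K$ users. There are numbers $x_i\in[2^{-R_K/w_i},2^{-R_K}]$ and, for every nonempty set $S$ of users, a distribution $\theta^S$ on $S$, such that
$$\sum_{i\in S}w_i\,d(\theta_i^S\|x_i)\le R_K.\tag{1}$$
They may be chosen as follows.

- For $K=2$, take $x_i=2^{-R_2/\max(w_i,1/3)}$, and let $\theta_i^{\{1,2\}}$ be the point of $[\frac13,\frac23]$ nearest to $w_i$.
- For $K\ge3$, take $x_i=2^{-R_K/w_i}$. For $|S|\ge2$, take $\theta_i^S=x_i^s/(1-x_i+x_i^s)$, with $s>0$ chosen so that these numbers sum to one.

The proof is in Appendix D.

**Theorem 2.** In the cancellation model, $\bar C_K=R_K$ for every $K\ge2$. For every $\epsilon>0$, Algorithm 1 with the lotteries of Lemma 3 and suitable parameters has $C(\pi)\le R_K+\epsilon$ in both models.

*Proof.* **Upper bound.** Fix $\delta\in(0,1)$. Given $w$, apply Lemma 3 to the weights $(1-\delta)w_i+\delta/K$, and serve user $i$ with probability $\theta_i^S$. Let $Q_i$ be Bernoulli$(x_i)$ when $i$ is present, and the point mass at $0$ otherwise. Put $\ell_i=d(\theta_i^S\|x_i)$ for $i\in S$, and $\ell_i=0$ otherwise.

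Then (C2) holds with equality. The charges are nonnegative, so (1) gives (C1) with $r=R_K/(1-\delta)$. Condition (C3) holds because the modified weights are at least $\delta/K$. Now apply Lemma 2, taking $\delta$ small and then $m$ large.

**Lower bound.** Use $k=\min(K,3)$ users with equal weights, and put
$$\rho=k^{-1/(k-1)},\qquad\Lambda=(1-\rho+\rho^k)^{-1}.$$
Note that $\log\Lambda=kR_K$. Let $S$ be each of the $k$ singletons with probability $p$, and the set of all $k$ users with probability $c$, where $kp+c=1$ and $c/(p+c)=\rho$. For receiver $i$, take $\sigma=\mathbf 1\{i\in S\}$ and $\tau=S\setminus\{i\}$. These attacks are non-revealing. Define
$$q_i=\begin{cases}1&\text{if $i$ is absent},\\ \Lambda&\text{if $i$ is alone and served},\\ \Lambda\rho^{k-1}&\text{if all $k$ are present and $i$ is served},\\ 1/\rho&\text{if all $k$ are present and $i$ is blocked},\end{cases}\tag{2}$$
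and $q_i=0$ otherwise.

Given that $i$ is present, all $k$ users are present with probability $\rho$. Hence $q_i$ satisfies the hypothesis of Lemma 1(b). Whichever user the scheduler serves,
$$q_1q_2\cdots q_k=\Lambda .$$
Therefore $\sum_{i\le k}I_i\ge\log\Lambda$ for every $W$. Theorem 1 gives $\bar C_K=v_1\ge R_K$. ∎

Thus, with cancellation, three colluding users are as dangerous as any larger number.

## V. Persistent Packets Case

Without withdrawals the attack above cannot be repeated in every slot, because the loser of a conflict stays in the queue. This costs the users little.

**Theorem 3.** In the persistent model, for every $K\ge2$,
$$0.1923\ldots=\frac13\Big(\sum_{j\ge2}j2^{-j}\log j-2\Big)\ \le\ C_K^*\ \le\ R_K .$$

The upper bound comes from Theorem 2, and the lower bound is proved in Appendix E. For two users, the ratio of the bounds is less than $1.08$.

Randomization is needed to reach this range. The round robin capacity reappears as a universal bound.

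**Theorem 4.** In either model, every deterministic work-conserving scheduler satisfies $C_1(\pi)+C_2(\pi)\ge\log\phi$, where $\phi=\frac{1+\sqrt5}2$. Hence $C(\pi)\ge0.347$.

*Proof.* Only users 1 and 2 are active. Let $H$ be an agreed history that ends with empty queues. Let $N_i(H,n)$ be the largest number of messages that user $i$ can receive without error in the next $n$ slots.

Suppose user 1 would be served if both users submitted after $H$. The other case is symmetric. Let user 2 submit one packet. If user 1 is silent, the queues empty after one slot, at a history $H_0$. If user 1 also submits one packet, they empty after two slots, at a history $H_1$. User 2 can tell these cases apart, so
$$N_2(H,n)\ge N_2(H_0,n-1)+N_2(H_1,n-2).$$
The users can also agree on either branch beforehand, so
$$N_1(H,n)\ge\max\{N_1(H_0,n-1),\,N_1(H_1,n-2)\}.$$
Multiplying these inequalities gives $N_1(H,n)N_2(H,n)\ge\phi^{n-1}$ by induction, the cases $n=0,1$ being trivial. ∎

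## VI. Schedulers with Extra Backlog

A scheduler has *excess* $\Delta$ if, for all arrivals and at the end of every slot, its total backlog exceeds that of a work-conserving scheduler by at most $\Delta$. Such a scheduler is still throughput optimal. The upper bound below uses batching, in the spirit of [6].

**Theorem 5.** In the persistent model, for every integer $\Delta\ge1$,
$$\frac{R_2}{4\Delta+2}\ \le\ \inf_{\pi\text{ of excess }\Delta}C(\pi)\ \le\ \frac{(K+1)R_K}{\Delta}.$$

*Proof.* **Upper bound.** Divide time into periods of $T=\lceil\Delta/(K+1)\rceil$ slots. Count a user as present in a period if it has at least $T$ packets waiting when the period starts. Choose one present user by the scheduler of Theorem 2, and serve that user throughout the period. Idle if no user is present.

A code on $n$ slots is then a code for the cancellation model on $\lceil n/T\rceil$ slots. So the infimum is at most $R_K/T$.

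The excess can grow only during an idle period. Such a period starts with backlog at most $K(T-1)$ and adds at most $T$ to the excess. Finally, $K(T-1)+T\le\Delta$.

**Lower bound.** Let $T=2\Delta+1$, and use periods of $2T$ slots. In each period draw $S$ uniformly from $\{1\},\{2\},\{1,2\}$. Each user in $S$ submits in each of the first $T$ slots. Call such a user blocked if its backlog after these slots exceeds $\Delta$, and served otherwise. The user can tell which occurred.

A work-conserving system is empty at the start of every period. Hence a lone user is never blocked. If both users submit, the total backlog after $T$ slots is at least $2\Delta+1$, so at least one of them is blocked. The scores (2) with $k=2$ therefore satisfy $q_1q_2\ge4/3$ in every period. Applying Lemma 1 to their products over the periods gives $C(\pi)\ge R_2/(2T)$. ∎

## VII. Conclusion

The covert capacity forced by work conservation is the rate attainable with traffic that conceals the receiver. For two users it is about one fifth of a bit per slot, less than a third of the round robin capacity. An adaptive lottery keeps the capacity below $0.234$ bits per slot for any number of users, and it is asymptotically optimal when packets can be withdrawn. Whether $C_2^*$ has a closed form remains open.

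## Appendix A: Proof of Lemma 1

Let $\iota=\log\frac{P(Y^n|\sigma,\tau)}{P(Y^n|\sigma)}$, so that $\mathbb E\iota=I(\tau;Y^n|\sigma)$.

**(a)** We have $\iota\le-\log P(Y^n|\sigma)$, and $Y^n$ takes at most $2^n$ values. Hence $\Pr(\iota>n+u)\le2^{-u}$, and $\mathbb E(\iota-n)_+<2$. For $0<2\delta<r$ and $\gamma=n(r-\delta)$, it follows that
$$nr\le\gamma+n\Pr(\iota>\gamma)+2 .$$
Thus $\Pr(\iota>\gamma)\ge\delta-2/n$.

Draw $\sigma$, and then draw $M=\lceil2^{n(r-2\delta)}\rceil$ conditionally independent copies of $\tau$ as codewords. Decode to the unique codeword with $\iota>\gamma$, if there is one. By Markov's inequality, a wrong codeword passes this test with probability at most $2^{-\gamma}$. The success probability is therefore at least $\delta-o(1)$. Since $\delta$ is arbitrary, (a) follows.

**(b)** By Jensen's inequality,
$$\mathbb E[\log q-\iota]\le\log\mathbb E\sum_yP(y|\sigma)\,q(\sigma,\tau,y)\le0 .\qquad∎$$

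**Resettable schedulers.** Our attacks keep the queues bounded. Against a resettable work-conserving scheduler, an attack followed by $O(1)$ silent slots is therefore one use of a memoryless channel. Repeating it achieves the rates in (a) with vanishing error.

Conversely, consider vanishing-error codes of average length $n$, as in [1]. When cut off at $(1+\delta)n$ slots, they succeed with probability at least $\delta/(1+\delta)-o(1)$. So our upper bounds apply to them as well.

## Appendix B: Proof of Lemma 2

**Step 1: the charges.** Let $\Phi=\sum_i\exp(L_i/m^2)$. During a frame, $L_i/m^2$ changes by an amount $u_i$ with $|u_i|\le B/m\le1$. By (C1), $\sum_iw_iu_i\le r/m$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the frame multiplies $\Phi$ by
$$\sum_iw_ie^{u_i}\le\exp(r/m+B^2/m^2).$$
After $m^2$ frames we therefore have $L_i\le m^3r+m^2(\ln K+B^2)$. Put $r'=r+(\ln K+B^2)/m$. On every realization, the total charge of user $i$ over $N$ blocks is at most $Nr'+O(1)$.

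**Step 2: the likelihood ratio.** Fix a deterministic code for receiver $i$ with $M$ messages, padded to $N$ whole blocks. Given the message and the past, the presence of the users in block $j$ follows a pure attack $a_j=(\sigma_j,\tau_j)$. This holds whatever the queue lengths are, and for $b=1$ it also holds with withdrawals. The rule $\sigma_j$ depends only on the receiver's earlier acknowledgments.

Let $w^j$ be the weight vector in block $j$, and let $y_j$ be the receiver's acknowledgments in that block. Put
$$\iota=\sum_{j=1}^N\log\frac{W^{w^j}_{a_j}(y_j)}{Q_i^{w^j}(y_j|\sigma_j)} .$$
By (C2), the $j$th term minus the $j$th charge of user $i$ has nonpositive conditional mean. By (C3), it has bounded conditional variance. Step 1 and Chebyshev's inequality give
$$\Pr(\iota>\gamma)\to0\qquad\text{for }\gamma=N(r'+\delta),\ \delta>0.$$

**Step 3: counting.** The weights for the next frame are determined by the earlier weights and by the number of times each path occurred in the current frame. Hence at most $A=(m+1)^{|\mathcal O|N/m}$ weight sequences are possible.

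Fix one weight sequence and one message. The probability of a sequence of paths that generates these weights factors as
$$\prod_jW^{w^j}_{a_j}(y_j)\cdot\prod_jp_j(o_j|y_j),$$
where $p_j$ is the conditional law of the $j$th path given its acknowledgments, the message and the past. The second product sums to at most one over the path sequences with given acknowledgments.

On $\{\iota\le\gamma\}$, the first product is at most $2^\gamma\prod_jQ_i^{w^j}(y_j|\sigma_j)$. For fixed weights, this last product is a probability distribution on acknowledgment sequences that does not depend on the message. Each acknowledgment sequence is decoded to only one message. Averaging over messages and summing over weight sequences, we obtain
$$\Pr(\text{correct})\le\Pr(\iota>\gamma)+A2^\gamma/M .$$
For small $\delta$, this tends to zero at every rate above the claimed bound. ∎

## Appendix C: Proof of Theorem 1

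**Lower bound.** Fix a work-conserving scheduler and a tuple $(w,P)$ attaining $v_b$. For each $i$ with $w_i>0$, consider the attack that plays $N$ independent samples $(\sigma_j,\tau_j)$ from $P_i$, with at most one packet in each queue. Follow every block by $K-1$ silent slots, which empty the queues.

Under these attacks the path determines the arrivals. So, given the history before block $j$, the scheduler acts in that block as some block policy. Because the functions $\chi_{P_i}$ agree, induction on $j$ shows that the history has the same law for all these $i$. The average $\bar W_j$ of the policy in block $j$ therefore does not depend on $i$.

Each sample is independent of the preceding history and of the other samples. Hence, for receiver $i$,
$$I(\tau^N;Y^n|\sigma^N)\ge\sum_{j=1}^NI_i(P_i,\bar W_j),\qquad n=N(b+K-1).$$
The $w$-average of the right side is at least $Nv_b$. Some receiver thus obtains at least $Nv_b$ for infinitely many $N$, and Lemma 1(a) applies.

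In the cancellation model, take $b=1$ and replace the silent slots by withdrawals. This gives $\bar C_K\ge v_1$.

**Upper bound.** By Lemma 2, it suffices to construct a $(v_b+\epsilon)$-certificate for every $\epsilon>0$.

For small $\delta>0$, let $\Xi_\delta$ be the set of triples $(W,Q,\lambda)$ such that $W(o)\ge\delta$ for all paths, $Q_i(y|\sigma)\ge\delta$ for all arguments, and $\lambda_i:\mathcal O\to[-1/\delta,1/\delta]$. This set is nonempty, compact and convex. Put $\bar\lambda=\sum_iw_i\lambda_i$, and define
$$J_i(a)=D\big(W_a\|Q_i(\cdot|\sigma)\big)-\langle\lambda_i-\bar\lambda,\chi_a\rangle,\qquad J=\sum_iw_i\,\mathbb E_{a\sim P_i}J_i(a).$$
Here the $P_i$ are unrestricted. The function $J$ is continuous, linear in $P$, and convex in the triple. By the minimax theorem,
$$V_\delta:=\max_{w,P}\min_{\Xi_\delta}J=\max_w\min_{\Xi_\delta}\sum_iw_i\max_aJ_i(a).\tag{3}$$
Taking every $P_i$ to be the silent attack shows that $V_\delta\ge0$.

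As $\delta\downarrow0$, $V_\delta$ decreases to a limit $V\ge0$. We claim that $V\le v_b$. Pass to a subsequence along which the maximizers converge to some $(w,P)$. Every triple with strictly positive $W$ and $Q$ eventually lies in $\Xi_\delta$. So $V\le J$ at $(w,P)$ for every such triple.

The part of $J$ that involves $\lambda$ equals
$$-\sum_iw_i\Big\langle\lambda_i,\ \chi_{P_i}-\sum_jw_j\chi_{P_j}\Big\rangle .$$
This is bounded below in $\lambda$ only if $(w,P)$ is non-revealing, and then it vanishes. The infimum over $Q$ of the remaining part is $\sum_iw_iI_i(P_i,W)$. This expression is continuous in $W$, and strictly positive policies are dense. Hence $V\le v_b$.

Fix $\delta$ with $V_\delta\le v_b+\epsilon$. For each $w$, take a minimizing triple on the right side of (3), and set
$$\ell_i^w(o)=\max_aJ_i(a)+\frac{\lambda_i(o)-\bar\lambda(o)}{W(o)} .$$
The second terms have $w$-average zero, which gives (C1). Under a pure attack $a$ for receiver $i$, the mean charge is
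$$\max_{a'}J_i(a')+\langle\lambda_i-\bar\lambda,\chi_a\rangle\ \ge\ D\big(W_a\|Q_i(\cdot|\sigma)\big),$$
which is (C2). The definition of $\Xi_\delta$ gives (C3). ∎

## Appendix D: Proof of Lemma 3

In this appendix information is measured in nats, and $R=R_K\ln2$. If $S=\{i\}$, then (1) reads $w_i\ln(1/x_i)\le R$, which holds. Assume from now on that $|S|\ge2$.

### Two users

Here $R=\frac12\ln\frac43=0.1438\ldots$. Write the weights as $w\ge\frac12$ and $1-w$, and put $u(w)=\ln(1-e^{-R/w})$.

For $w\le\frac23$, the left side of (1) equals
$$R-h(w)-w(1-w)\,[u(w)+u(1-w)].$$
With $t=R/w$, we have $u'(w)=-t^2/(R(e^t-1))$. Since $t^2/(e^t-1)$ increases on $(0,1]$, the function $u$ is convex on $[\frac13,\frac23]$. Thus $u(w)+u(1-w)\ge2u(\frac12)=-4\ln2$. The standard bound $h(w)\ge4w(1-w)\ln2$ now gives (1).

For $w\ge\frac23$, the left side of (1) equals
$$\tfrac23R-w\,h(\tfrac13)-\tfrac13w\,u(w)+(1-w)\,d(\tfrac13\|e^{-3R}).$$
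This is convex in $w$, because $-w\,u(w)$ is the perspective of the convex function $t\mapsto-\ln(1-e^{-t})$. At $w=\frac23$ it is at most $R$ by the previous case. At $w=1$ it equals $d(\frac23\|\frac{\sqrt3}2)=0.1294\ldots<R$. So (1) holds throughout.

### Three or more users

Here $R=0.16199\ldots$. Put $t_i=R/w_i$, so that $x_i=e^{-t_i}$, and define
$$f_s(t)=-\ln(1-e^{-t}+e^{-st}).$$
The sum $\sum_{i\in S}x_i^s/(1-x_i+x_i^s)$ exceeds one at $s=0$ and tends to zero as $s\to\infty$. So the required $s>0$ exists. Direct substitution gives
$$d(\theta_i^S\|x_i)=f_s(t_i)-(s-1)t_i\theta_i^S .$$
Since $w_it_i=R$, inequality (1) is equivalent to
$$\sum_{i\in S}w_if_s(t_i)\le Rs.\tag{4}$$
We prove (4) for every $s>0$. For $s\le1$ it is immediate, since $f_s\le0$.

**Step 1: $s\in(1,3]\cup[3.6,\infty)$.** For $s>1$, the function $f_s$ increases up to $t_0=\ln s/(s-1)$ and decreases afterwards. Its maximum is
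$$g(s)=-\ln\big(1-(s-1)s^{-s/(s-1)}\big),\qquad g(3)=3R .$$
Differentiation gives
$$\frac1{g'(s)}=\frac1{t_0}+\frac{s(e^{t_0}-1)}{t_0}.$$
We have $-1/s\le t_0'(s)\le0$, and the logarithmic derivative of $(e^t-1)/t$ lies in $(0,1)$. Both terms on the right therefore increase with $s$, so $g$ is concave.

Now $g'(3)>0.171>R$ and $g(3.6)<0.5822<3.6R$. By concavity, $g(s)\le Rs$ on $(1,3]\cup[3.6,\infty)$. This proves (4) for these $s$.

**Step 2: two reference points.** For $k\in\{3,4\}$, Step 1 gives $g(k)\le kR$. With $x=e^{-kR}$, this says that $1-x\ge(k-1)k^{-k/(k-1)}$. By the weighted AM–GM inequality,
$$1-x+x^s\ge\Big(\frac{k(1-x)}{k-1}\Big)^{(k-1)/k}(kx^s)^{1/k}\ge x^{s/k}.$$
Hence, for all $s$,
$$f_s(3R)\le Rs\qquad\text{and}\qquad f_s(4R)\le Rs.\tag{5}$$

**Step 3: tangent lines for $s\in[3,3.6]$.** In this range, $3R<0.49<t_0<0.55<4R$. With $x=e^{-t}$, the sign of $f_s''(t)$ is that of
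$$1-s^2x^{s-1}+(s-1)^2x^s,$$
which decreases in $x$ on $(0,1)$. So $f_s$ is concave up to some $t_1\ge t_0$ and strictly convex afterwards.

Let $\alpha+\beta t$ be the tangent to $f_s$ at $3R$. Then $\beta>0$. This line lies above $f_s$ on $(0,t_0]$ by concavity, and beyond $t_0$ because $f_s$ decreases there. Moreover,
$$\frac{\partial\alpha}{\partial s}=-t^2\frac{\partial}{\partial t}\,\frac{e^{-st}}{1-e^{-t}+e^{-st}}\bigg|_{t=3R}>0,$$
and $\alpha=0.4165\ldots$ at $s=3$. Thus $\alpha>\ln\frac32=0.4054\ldots$.

Let $\alpha'+\beta't$ be the tangent at $4R$. Its slope is $\beta'=(sx^s-x)/(1-x+x^s)$ with $x=e^{-4R}$, which is negative and decreasing in $s$. Also, $f_s(t)$ increases in $s$. Evaluating at the endpoints of each range gives the following bounds.

| Range of $s$ | $f_s(4R)$ | $\beta'$ | $f_s(\ln3)$ |
|---|---|---|---|
| $[3,\,3.3]$ | $\ge0.477$ | $\ge-0.226$ | $\le0.367$ |
| $[3.3,\,3.6]$ | $\ge0.519$ | $\ge-0.303$ | $\le0.378$ |

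Since $0<\ln3-4R<0.451$, in both ranges the tangent lies above $f_s$ at $t=\ln3$. This forces $4R\le t_1$. The tangent then lies above $f_s$ on all of $(0,\ln3]$, by concavity up to $t_1$ and by convexity afterwards. Finally, $\alpha'\ge f_s(4R)>\ln\frac32$.

**Step 4: conclusion for $s\in[3,3.6]$.** Call $i\in S$ *heavy* if $t_i\le\ln3$, and let $N$ be the number of heavy users. Every other user in $S$ has
$$f_s(t_i)\le-\ln(1-e^{-t_i})\le\ln\tfrac32<\min(\alpha,\alpha').$$
If $N\le3$, the first tangent gives
$$\sum_{i\in S}w_if_s(t_i)\le\alpha+N\beta R\le f_s(3R).$$
If $N\ge4$, the second tangent gives
$$\sum_{i\in S}w_if_s(t_i)\le\alpha'+N\beta'R\le f_s(4R).$$
In both cases, (5) yields (4). ∎

## Appendix E: Proof of Theorem 3

Only two users are active, Alice and Bob, and each holds at most one packet. Define two distributions on the integers $k\ge0$:
$$F(k)=(k+1)2^{-k-2},\qquad G(k)=2^{-k-1}.$$
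Note that $G(k)/(F(k)+G(k))=2/(k+3)$.

**The attack with receiver Bob.** Whenever Bob is present, he holds a counter $k$.

- In slot 1, Bob is present with probability $2/3$. After a slot of absence, he is present with probability $1/2$. After being blocked, he is necessarily present. In these three cases, if he is present, he draws a *fresh* counter from $(F+G)/2$.
- After being served with counter $0$, Bob is absent. After being served with counter $k+1$, he submits a packet and *carries* the counter $k$.
- Alice is present if Bob is absent or if she has just been blocked. Otherwise she submits with probability $2/(k+3)$ when Bob's counter $k$ is fresh, and with probability $1/(k+2)$ when it is carried.

Let $\sigma$ be Bob's random tape, and let $\tau$ be Alice's independent tape. Alice can track Bob's state from $\sigma$ and her own acknowledgments. Someone is present in every slot. So whenever Bob's counter is fresh, Alice has no packet left over.

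**The attack does not reveal the receiver.** We claim that the following hold under every work-conserving scheduler, conditionally on the path so far.

(i) Bob's counter has law $F$ if he is alone, and law $G$ if both users are present.

(ii) $S_1$ is uniform on the three nonempty sets. After a slot with one user present, the next slot has that user alone, the other user alone, or both, with probabilities $\frac12,\frac14,\frac14$. After a conflict, the next slot has the loser alone or both users, each with probability $\frac12$.

We use induction on the slot. The scheduler does not see the counter, so its choice does not change the counter's conditional law. A fresh counter yields "Bob alone with counter $k$" with probability $F(k)/2$, and "both present with counter $k$" with probability $G(k)/2$. This settles slot 1 and every slot after one in which Bob was not served. After Bob is served, the probabilities are as follows.

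| Previous slot | Alice alone | Bob alone, counter $k$ | Both, counter $k$ |
|---|---|---|---|
| Bob alone | $F(0)=\frac14$ | $F(k+1)\frac{k+1}{k+2}=\frac12F(k)$ | $\frac{F(k+1)}{k+2}=\frac14G(k)$ |
| Both | $G(0)=\frac12$ | $0$ | $G(k+1)=\frac12G(k)$ |

This proves (i) and (ii).

The law in (ii) is symmetric in the two users. Hence the mirrored attack, with receiver Alice, produces the same law of the path against any given scheduler. Also, every slot is a conflict with probability $\frac13$, because $\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$.

**The score.** Let $P_0$ denote probabilities under the fair lottery, and put
$$q(\sigma,\tau,y)=\frac{P_0(y|\sigma,\tau)}{P_0(y|\sigma)},$$
with $0/0=0$. This function satisfies the hypothesis of Lemma 1(b).

Under $P_0$, given $\sigma$ and Bob's earlier acknowledgments, Alice is present with probability $2/(k+3)$ whenever Bob's counter is $k$. For a fresh counter this is her rule. For a carried counter $k$, the probability in the previous slot was $2/(k+4)$ by induction. Conditioning on Bob's having been served changes it to $1/(k+3)$. In the current slot it is therefore
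$$\frac1{k+3}+\frac{k+2}{k+3}\cdot\frac1{k+2}=\frac2{k+3}.$$

So under $P_0$, Bob is blocked with conditional probability $1/(k+3)$. It follows that $q$ is a product over the slots in which Bob is present, with factors
$$\frac{k+3}{k+2}\ \ (\text{alone}),\qquad\frac{k+3}{2(k+2)}\ \ (\text{conflict won}),\qquad\frac{k+3}2\ \ (\text{conflict lost}).$$

**Evaluation.** Return to an arbitrary work-conserving scheduler. Add Bob's expected log-score in his attack to Alice's expected log-score in the mirrored attack. The two attacks have the same law of the path. By (i), a slot with one user present contributes
$$\mu_1=\sum_kF(k)\log\frac{k+3}{k+2}.$$
A conflict, whoever wins it, contributes
$$\mu_2=\sum_kG(k)\log\frac{(k+3)^2}{4(k+2)}.$$
By Lemma 1(b), the two mutual informations over $n$ slots sum to at least $n(2\mu_1+\mu_2)/3$. Since $2F(k)=(k+1)G(k)$,
$$\begin{aligned}2\mu_1+\mu_2&=\sum_{k\ge0}2^{-k-1}\big[(k+3)\log(k+3)-(k+2)\log(k+2)-2\big]\\&=2\sum_{j\ge2}j2^{-j}\log j-4 .\end{aligned}$$
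One of the two receivers obtains at least half of the total for infinitely many $n$. Lemma 1(a) gives $C(\pi)\ge(2\mu_1+\mu_2)/6$, which is the stated bound. ∎
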